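\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathfrak{F}}
\newcommand{\G}{\mathfrak{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Ran}{\mathcal{R}}
\newcommand{\h}{\mathfrak{h}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\spec}{spec}

\title{\bf Solvabilities of indefinite discrete-time LQ problems\\ with several conditional mean fields:\\ a sharp threshold for Gaussian observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

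\begin{document}
\maketitle

\noindent{\bf Abstract}

We study finite-horizon discrete-time linear quadratic problems with indefinite weights whose dynamics and cost contain several conditional expectations, which need not commute. We work under two structural hypotheses, which hold for the usual mean-field model and for linear observations of Gaussian noise. Open-loop solvability, closed-loop solvability and uniform convexity are then characterized by matrix Riccati equations. This extends the theorems of Song and Liu.

For time-invariant linear observations of Gaussian noise we identify a threshold $\lambda_\infty$, defined by problems with fewer conditional expectations. If $\lambda_\infty<0$, the problem is not finite. If $\lambda_\infty>0$, finiteness and the two solvabilities agree at each initial time for all square-integrable data, and they are decidable for homogeneous problems with rational data. If $\lambda_\infty=0$, the three notions can differ at a given initial time, and each is undecidable, even with one time step and a scalar state and control. Uniform convexity, in contrast, is decidable for all rational data in this Gaussian model.

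\section{Introduction}

Fix a probability space with a filtration $\F_0\subset\dots\subset\F_N$. The noise $\omega_k=(\omega_k^1,\dots,\omega_k^d)'$ is $\F_{k+1}$-measurable, with $\E[\omega_k|\F_k]=0$ and $\E[\omega_k\omega_k'|\F_k]=I$. Put $\omega_k^0=1$, $L_k=L^2(\F_k;\R)$ and $\ip yz=\E[y'z]$. There are $r$ observers. At time $k$, observer $i$ has the information $\G_k^i\subset\F_k$, and we write $\E_k^i=\E[\,\cdot\,|\G_k^i]$. The controlled system is
\begin{equation}\label{state}
x_{k+1}=\sum_{\alpha=0}^d\omega_k^\alpha\big(A_k^\alpha x_k+B_k^\alpha u_k\big)+b_k,\qquad x_l=\xi\in L_l^n,\qquad k=l,\dots,N-1,
\end{equation}
and its cost is
\begin{align}\label{cost}
J(l,\xi;u)={}&\ip{Gx_N}{x_N}+2\ip g{x_N}\nonumber\\
&+\sum_{k=l}^{N-1}\Big[\ip{Q_kx_k}{x_k}+2\ip{S_kx_k}{u_k}+\ip{R_ku_k}{u_k}+2\ip{q_k}{x_k}+2\ip{\rho_k}{u_k}\Big].
\end{align}
The control $u_k\in L_k^m$ is chosen before $\omega_k$ is revealed. The inhomogeneous terms are $b_k\in L_{k+1}^n$, $q_k\in L_k^n$, $\rho_k\in L_k^m$ and $g\in L_N^n$. Each of $A_k^\alpha,B_k^\alpha,Q_k,S_k,R_k,G$ is a \emph{matrix polynomial}
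\[
F=\sum_wF_w\E^w,\qquad \E^w=\E^{i_1}\cdots\E^{i_s}\ \text{ for }w=(i_1,\dots,i_s),
\]
in the conditional expectations of the current time. The sum is finite, the empty word gives the identity, and the $F_w$ are deterministic matrices. The transpose $F'$ is formed by transposing the matrices and reversing the words. The weights $Q_k,R_k,G$ are symmetric, and no sign condition is imposed.

\medskip
\noindent{\bf Problem (CMF-LQ).} Given $(l,\xi)$, minimize $J(l,\xi;u)$ over $u\in\prod_{k=l}^{N-1}L_k^m$.
\medskip

The infimum is denoted by $V(l,\xi)$. When $b,q,\rho,g$ vanish we write Problem (CMF-LQ)$^0$, $J^0$ and $V^0$. The usual mean-field problem is the case $d=r=1$ with $\G_k^1$ trivial. There $A_k^0=A_k+\bar A_k\E$, $A_k^1=C_k+\bar C_k\E$, and so on, and $b_k$ includes the additive noise.

In continuous time, the mean-field linear quadratic (LQ) problem was studied by Yong \cite{Y13}, and the two notions of solvability were analysed in \cite{SLY,LSY}. In discrete time, the indefinite problem without mean field was solved in \cite{ACZ}, and the definite mean-field problem in \cite{ELN}. For the indefinite mean-field problem, Song and Liu \cite[Theorems 4.4 and 4.5]{SL} characterize closed-loop solvability by a regular solution of two generalized Riccati equations (GRE) together with a range condition for a linear recursive equation (LRE). They characterize uniform convexity by a strongly regular solution. By the work of Ni, Li and Zhang \cite{NZL,NLZ}, finiteness and the two solvabilities are equivalent in that model when all initial pairs are considered. Fixed initial pairs are treated in \cite{NYZZ} for a system with delay, and adapted inhomogeneous terms in \cite{SWL} for a system without mean field. Further extensions allow conditioning on one Markov chain \cite{MWY,GWWZ}, controllers with delayed information \cite{QLZL}, or random coefficients under positivity assumptions \cite{XX,OT}.

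In these models the conditional expectations are nested, so they commute. Commutation fails as soon as two observers receive imperfectly correlated signals. Each must then forecast the forecasts of the other, a familiar difficulty in economics \cite{HT}. Such terms arise, for instance, when the cost rewards or penalizes the variances of several observers' forecasts, and the weights are then naturally indefinite. The state no longer splits into finitely many components like $\E x_k$ and $x_k-\E x_k$, and the operators involved need not have closed range. The finite-dimensional arguments behind the known equivalences therefore do not apply.

Our purpose is to find out how much of the solvability theory survives. There are three groups of results.
\begin{enumerate}
\item[(i)] Under the hypotheses (H1) and (H2) of Section 2, we extend the two theorems of \cite{SL} to Problem (CMF-LQ), and we add criteria for finiteness (Theorems \ref{fixed}--\ref{fin}). In the usual mean-field model, with arbitrary random inhomogeneous terms, one feedback turns out to be optimal at every initial pair at which the value is finite.
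\item[(ii)] For time-invariant linear observations of Gaussian noise, we introduce the threshold $\lambda_\infty$. Finiteness requires $\lambda_\infty\ge0$. If $\lambda_\infty>0$, all but finitely many of the Riccati conditions hold automatically, and finiteness implies feedback optimality for all square-integrable data (Theorem \ref{thr}). This can fail at $\lambda_\infty=0$ (Example \ref{ex2}).
\item[(iii)] In the same Gaussian model with rational data, uniform convexity is decidable. So are finiteness and the two solvabilities of the homogeneous problem when $\lambda_\infty\ne0$. At $\lambda_\infty=0$ all three are undecidable (Theorems \ref{dec} and \ref{undec}).
\end{enumerate}
Parts (ii) and (iii) are the main contribution.

Several ideas are borrowed. Our GRE is an operator Riccati equation, in the spirit of \cite{ELN}, restricted to invariant subspaces and written in the language of noncommutative functions \cite{KV}. Range conditions along trajectories appear in \cite[Theorems 4.2 and 4.9]{NYZZ}. The threshold is modelled on the algebraic form of the HVZ theorem for many-body Hamiltonians \cite{ABG}. Diophantine equations have been encoded in bosonic Hamiltonians before; see \cite{CJMM}. Here the encoding has to use conditional expectations only.

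Section 2 contains the hypotheses and definitions, and Section 3 two representations of the cost. The Riccati criteria are proved in Section 4, the threshold theorem in Section 5, and the results on decidability in Section 6. Section 7 gives examples and Section 8 lists open questions.

\section{Preliminaries}

We write $\Ran(F)$ for the range and $F^\dagger$ for the Moore--Penrose inverse of $F$. Also $[r]=\{1,\dots,r\}$ and $\|u\|^2=\sum_k\|u_k\|^2$. Operators on $L_k$ act on random vectors componentwise.

\begin{definition}
The problem is \emph{finite} at $(l,\xi)$ if $V(l,\xi)>-\infty$. It is \emph{open-loop solvable} at $(l,\xi)$ if the infimum is attained. It has one of these properties \emph{at $l$} if it has it for every $\xi\in L_l^n$.
\end{definition}

\begin{definition}
A \emph{closed-loop strategy} consists of bounded linear maps $K_k:L_k^n\to L_k^m$ and variables $\varphi_k\in L_k^m$. The problem is \emph{closed-loop solvable at $l$} if, for one strategy, $u_k=K_kx_k+\varphi_k$ is optimal at $(l,\xi)$ for every $\xi\in L_l^n$.
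\end{definition}

When no initial time is named, the property is required for every $l\in\{0,\dots,N-1\}$. The cost is \emph{uniformly convex} if
\[
\lambda:=\inf\{J^0(0,0;u):\|u\|=1\}>0 .
\]

A \emph{block} of $L_k$ is a finite-dimensional subspace that is invariant under $\E_k^1,\dots,\E_k^r$. The following two hypotheses are assumed throughout.

\medskip
\noindent{\bf(H1)} There are deterministic orthogonal projections $\pi_k^i$ on $\R^d$ such that, for $z\in L_k$,
\[
\E_{k+1}^iz=\E_k^iz,\qquad \E_{k+1}^i(z\omega_k)=(\E_k^iz)\,\pi_k^i\omega_k .
\]
{\bf(H2)} There are dense subspaces $\D_k\subset L_k$, each a union of blocks, such that $\omega_k^\alpha\D_k\subset\D_{k+1}$ and $\E[\omega_k^\alpha\D_{k+1}|\F_k]\subset\D_k$ for $\alpha=0,\dots,d$.
\medskip

The usual mean-field model satisfies (H1) with $\pi_k^1=0$. If the $\E_k^i$ commute for each $k$, then (H2) holds with $\D_k=L_k$. Our main non-commuting model is the following.

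\medskip
\noindent{\bf(G)} The vectors $\omega_{-1},\omega_0,\dots,\omega_{N-1}$ are independent and standard Gaussian, $\F_k=\sigma(\omega_j:j<k)$, and $\G_k^i=\sigma(\pi^i\omega_j:j<k)$, where $\pi^1,\dots,\pi^r$ are arbitrary orthogonal projections on $\R^d$.
\medskip

Here (H1) follows from independence and $\E[\omega_k|\pi^i\omega_k]=\pi^i\omega_k$. For (H2) we take $\D_k$ to be the polynomials in $\omega_{-1},\dots,\omega_{k-1}$; those of degree at most $a$ form a block.

\begin{definition}
A \emph{mode} is a tuple $e=(e^1,\dots,e^r)$ of orthogonal projections on a finite-dimensional Euclidean space $X_e$. A linear map $T:X_e\to X_f$ \emph{intertwines} $e$ with $f$ if $Te^i=f^iT$ for all $i$. A \emph{mode function} of size $p\times p_1$ assigns to each mode a linear map $F(e):X_e^{p_1}\to X_e^p$, so that $TF(e)=F(f)T$ for every intertwiner $T$.
\end{definition}

Matrix polynomials are mode functions. Let $\M_k$ be the set of modes obtained by restricting $(\E_k^1,\dots,\E_k^r)$ to blocks contained in $\D_k$. A mode function acts on $\D_k$ block by block. The action is well defined because a sum of two blocks is a block and inclusions are intertwiners. We call $F$ \emph{bounded at time $k$} if $\sup_{e\in\M_k}\|F(e)\|<\infty$; it then extends continuously to $L_k$. For a function with subscript $k$, ``bounded'' means bounded at time $k$. Conditions of the form $F(e)=0$, $F(e)\ge cI$ or $\|F(e)\|\le c$ pass to orthogonal sums of modes and to invariant subspaces.

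Put $\hat\pi_k^i=\operatorname{diag}(1,\pi_k^i)$. For a mode $e$, let $\hat\pi_k\otimes e$ be the mode $(\hat\pi_k^i\otimes e^i)_i$ on $X_e^{d+1}$.

\begin{lemma}\label{calc}
{\rm(i)} Sums, products and transposes of mode functions are mode functions. So is the Moore--Penrose inverse of a symmetric mode function.

{\rm(ii)} Fix $k$, and write $F(\hat\pi_k\otimes e)$ as a partitioned matrix $(F^{\alpha\beta}(e))_{\alpha,\beta=0}^d$. Each $F^{\alpha\beta}$ is a mode function, and for $z$ with components in $\D_k$,
\begin{equation}\label{shift}
F(\omega_k^\beta z)=\sum_{\alpha=0}^d\omega_k^\alpha\,F^{\alpha\beta}z .
\end{equation}
If $F$ is bounded at time $k+1$, then $F^{\alpha\beta}$ is bounded at time $k$ and \eqref{shift} holds on $L_k$.
\end{lemma}

\begin{proof}
(i) Sums and products are clear. If $T$ intertwines $e$ with $f$, then $T'$ intertwines $f$ with $e$. Transposing $T'F(f)=F(e)T'$ gives the claim for $F'$. For symmetric $F$, choose a real polynomial $\chi$ with $\chi(0)=0$ and $\chi(t)=1/t$ at the nonzero eigenvalues of $F(e)$ and $F(f)$. Then $F^\dagger=\chi(F)$ at both modes.

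(ii) If $T$ intertwines $e$ with $f$, then $I\otimes T$ intertwines $\hat\pi_k\otimes e$ with $\hat\pi_k\otimes f$. Hence $F^{\alpha\beta}$ is a mode function. Let $X\subset\D_k$ be a block with mode $e$. The moment conditions on $\omega_k$ make $(z^\alpha)\mapsto\sum_\alpha\omega_k^\alpha z^\alpha$ an isometry of $X^{d+1}$ into $\D_{k+1}$. By (H1), its range is a block and it intertwines $\hat\pi_k\otimes e$ with the mode of that block. The remaining claims follow.
\end{proof}

\section{Representation of the cost functional}

The GRE is the following recursion for mode functions, with $P_N=G$:
\begin{equation}\label{gre}
\left\{\begin{aligned}
\Upsilon_k&=R_k+\sum_{\alpha,\beta}(B_k^\alpha)'P_{k+1}^{\alpha\beta}B_k^\beta,\qquad
H_k=S_k+\sum_{\alpha,\beta}(B_k^\alpha)'P_{k+1}^{\alpha\beta}A_k^\beta,\\
P_k&=Q_k+\sum_{\alpha,\beta}(A_k^\alpha)'P_{k+1}^{\alpha\beta}A_k^\beta-H_k'\Upsilon_k^\dagger H_k .
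\end{aligned}\right.
\end{equation}
Thus the matrix $P_k(e)$ is computed from the matrix $P_{k+1}(\hat\pi_k\otimes e)$. By Lemma \ref{calc} there is exactly one solution, and $P_k$ and $\Upsilon_k$ are symmetric. Put
\[
\Theta_k=-\Upsilon_k^\dagger H_k,\qquad Z_k=I-\Upsilon_k\Upsilon_k^\dagger .
\]
The LRE starts from $\eta_N=g$ and reads
\begin{equation}\label{lre}
\left\{\begin{aligned}
y_k^\alpha&=\E\big[\omega_k^\alpha(P_{k+1}b_k+\eta_{k+1})\,\big|\,\F_k\big],\qquad
\zeta_k=\rho_k+\sum_\alpha(B_k^\alpha)'y_k^\alpha,\\
\eta_k&=q_k+\sum_\alpha(A_k^\alpha)'y_k^\alpha+\Theta_k'\zeta_k .
\end{aligned}\right.
\end{equation}
We write $\Phi_k(x)=\ip{P_kx}x+2\ip{\eta_k}x$.

Call the data $(\xi,b,q,\rho,g)$, or a control, \emph{elementary} if all components lie in the spaces $\D_k$ of the appropriate times. By (H2), the LRE makes sense for elementary data. It makes sense for all data if the $\Theta_k$ are bounded. Indeed, the last term of $P_k$ is $H_k'\Theta_k$, so in that case $\Upsilon_k,H_k,P_k$ are bounded by backward induction.

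\begin{lemma}\label{square}
Suppose that the data and the control are elementary, or that $\Theta_l,\dots,\Theta_{N-1}$ are bounded. With $v_k=u_k-\Theta_kx_k$,
\begin{equation}\label{id}
J(l,\xi;u)=\Phi_l(\xi)+\sum_{k=l}^{N-1}\Big[\Phi_{k+1}(b_k)+\ip{\Upsilon_kv_k}{v_k}+2\ip{Z_kH_kx_k+\zeta_k}{v_k}\Big].
\end{equation}
The map $u\mapsto v$ is a bijection of the elementary controls in the first case, and of all controls in the second.
\end{lemma}

\begin{proof}
Put $z^\alpha=A_k^\alpha x_k+B_k^\alpha u_k$. By \eqref{shift},
\[
\Phi_{k+1}(x_{k+1})=\sum_{\alpha,\beta}\ip{P_{k+1}^{\alpha\beta}z^\beta}{z^\alpha}+2\sum_\alpha\ip{y_k^\alpha}{z^\alpha}+\Phi_{k+1}(b_k).
\]
Let $\ell_k$ be the $k$th summand of \eqref{cost}. Then
\begin{align}\label{step}
\ell_k+\Phi_{k+1}(x_{k+1})={}&\ip{\Upsilon_ku_k}{u_k}+2\ip{H_kx_k+\zeta_k}{u_k}+\Phi_{k+1}(b_k)\nonumber\\
&+\Big\langle Q_kx_k+\sum_{\alpha,\beta}(A_k^\alpha)'P_{k+1}^{\alpha\beta}A_k^\beta x_k+2q_k+2\sum_\alpha(A_k^\alpha)'y_k^\alpha,\;x_k\Big\rangle .
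\end{align}
The second line equals $\Phi_k(x_k)-\ip{H_kx_k+2\zeta_k}{\Theta_kx_k}$. Substitute $u_k=\Theta_kx_k+v_k$, and use $\Theta_k'\Upsilon_k\Theta_k=-H_k'\Theta_k$ and $H_k+\Upsilon_k\Theta_k=Z_kH_k$. The right side of \eqref{step} becomes $\Phi_k(x_k)$ plus the $k$th bracket of \eqref{id}. Summation over $k$ proves \eqref{id}. Finally, $u$ is recovered from $v$ by solving \eqref{state} forward with $u_k=\Theta_kx_k+v_k$.
\end{proof}

The second representation involves no inverses. For $j\le k$, let $U_{jk}$ be the isometry that sends a family $(z_{\alpha_j\dots\alpha_{k-1}})$ of elements of $L_j$ to
\[
\sum_{\alpha_j,\dots,\alpha_{k-1}=0}^d\omega_j^{\alpha_j}\cdots\omega_{k-1}^{\alpha_{k-1}}\,z_{\alpha_j\dots\alpha_{k-1}}\in L_k,
\]
with $U_{jj}=I$.

\begin{lemma}\label{hess}
For each $j<N$ there is a symmetric matrix polynomial $M_j$, acting at time $j$, such that
\begin{equation}\label{Mj}
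J^0(j,0;u)=\ip{M_jz}z\quad\text{whenever } u_k=U_{jk}z_k,\quad z=(z_j,\dots,z_{N-1}).
\end{equation}
It is built from the coefficients and the $\pi_k^i$ by finitely many additions and multiplications, and the construction commutes with replacing a letter $\E^i$ by $0$. Moreover:

{\rm(i)} $\lambda=\min_j\inf\spec M_j$.

{\rm(ii)} If $e\in\M_j$ and $M_j(e)\ge cI$ with $c>0$, then $\Upsilon_j(e)\ge cI$.
\end{lemma}

\begin{proof}
By (H1), $\E_k^iU_{jk}=U_{jk}(\hat\pi_j^i\otimes\dots\otimes\hat\pi_{k-1}^i\otimes\E_j^i)$. Moving a matrix polynomial through $U_{jk}$ therefore gives a matrix polynomial at time $j$ with the same words. By induction on $k$, the state is $x_k=U_{jk}F_kz$ for a matrix polynomial $F_k$. Inserting this in \eqref{cost} gives $M_j$ and its stated form.

(i) Extending the control in \eqref{Mj} by zero before time $j$ gives $\lambda\le\inf\spec M_j$. For the converse, let $\mathcal N_0=L_0$, and for $j\ge1$ let $\mathcal N_j$ be the orthogonal complement of $\Ran(U_{j-1,j})$ in $L_j$. Since $\Ran(U_{j-1,j})$ is invariant under each $\E_j^i$, so is $\mathcal N_j$. Let $L_k^{(j)}$ be the image under $U_{jk}$ of the families with entries in $\mathcal N_j$. By induction, $L_k=\bigoplus_{j\le k}L_k^{(j)}$ orthogonally. The summands are invariant under each $\E_k^i$, and $\omega_k^\alpha L_k^{(j)}\subset L_{k+1}^{(j)}$.

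Split a control along these summands. The state splits in the same way, and the cost has no cross terms. Hence $J^0(0,0;u)=\sum_j\ip{M_jz^{(j)}}{z^{(j)}}$ with $\|u\|^2=\sum_j\|z^{(j)}\|^2$. This proves (i).

(ii) Let $X$ be the block with mode $e$. Take zero data, $x_j=0$, $v_j\in X^m$, and $v_k=0$ for $k>j$. The image under $U_{jk}$ of the families with entries in $X$ is a block of $\D_k$, and mode functions preserve such blocks. So the control $u_k=\Theta_kx_k+v_k$ has the form in \eqref{Mj}, with entries in $X$ and $z_j=v_j$. By \eqref{id},
\[
\ip{\Upsilon_jv_j}{v_j}=J^0(j,0;u)=\ip{M_jz}z\ge c\|z\|^2\ge c\|v_j\|^2.\qedhere
\]
\end{proof}

\section{Solvabilities of Problem (CMF-LQ), uniform convexity, and the GRE}

We first fix one initial pair. Define the mode functions
\[
\Delta_N=0,\qquad \Delta_k=H_k'Z_kH_k+\sum_{\alpha,\beta}(A_k^\alpha)'\Delta_{k+1}^{\alpha\beta}A_k^\beta ,
\]
and let $x^0$ be the solution of \eqref{state} with $u=0$.

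\begin{theorem}\label{fixed}
Fix $(l,\xi)$. Assume that {\rm(a)} the data are elementary, or {\rm(b)} $\Upsilon_l^\dagger,\dots,\Upsilon_{N-1}^\dagger$ are bounded. The following are equivalent.

{\rm(i)} The problem is finite at $(l,\xi)$.

{\rm(ii)} The problem is open-loop solvable at $(l,\xi)$.

{\rm(iii)} The feedback
\begin{equation}\label{fb}
u_k=\Theta_kx_k-\Upsilon_k^\dagger\zeta_k
\end{equation}
is optimal at $(l,\xi)$.

{\rm(iv)} For $l\le k<N$ and $e\in\M_k$,
\[
\Upsilon_k(e)\ge0,\qquad \Big(\sum_{\alpha,\beta}(B_k^\alpha)'\Delta_{k+1}^{\alpha\beta}B_k^\beta\Big)(e)=0,\qquad Z_k(H_kx_k^0+\zeta_k)=0 .
\]
When they hold,
\begin{equation}\label{val}
V(l,\xi)=\Phi_l(\xi)+\sum_{k=l}^{N-1}\big[\Phi_{k+1}(b_k)-\ip{\Upsilon_k^\dagger\zeta_k}{\zeta_k}\big].
\end{equation}
\end{theorem}

\begin{proof}
In case (a) we use only elementary controls. They are dense and $J$ is continuous, so the infimum is unchanged. In case (b), backward induction shows that $\Upsilon_k,H_k,\Theta_k,P_k,\Delta_k$ are bounded, and we use all controls. Put $w_k=v_k+\Upsilon_k^\dagger\zeta_k$ and $\delta_k=Z_k(H_kx_k+\zeta_k)$. Let $V^*$ be the right side of \eqref{val}. Since $Z_k\Upsilon_k^\dagger=0$, formula \eqref{id} becomes
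\begin{equation}\label{id2}
J(l,\xi;u)=V^*+\sum_{k=l}^{N-1}\big[\ip{\Upsilon_kw_k}{w_k}+2\ip{\delta_k}{w_k}\big].
\end{equation}
The sequence $w$ can be chosen freely, and $\delta_k$ depends only on $w_l,\dots,w_{k-1}$.

We claim that the last two conditions of (iv) hold if and only if all $\delta_k$ vanish for every control. Along a solution of \eqref{state} with $u=0$ and $b=0$ from time $j$ on, \eqref{shift} gives $\ip{\Delta_jx_j}{x_j}=\sum_{k=j}^{N-1}\|Z_kH_kx_k\|^2$. The response to a single input $u_j$ is such a solution from time $j+1$ on, and it starts at $\sum_\alpha\omega_j^\alpha B_j^\alpha u_j$. So the second condition says that $Z_kH_k$ annihilates every such response. Every trajectory is $x^0$ plus a sum of such responses. This proves the claim.

Now (iv) and \eqref{id2} give (iii) and \eqref{val}. Clearly (iii) implies (ii), and (ii) implies (i). Assume (i). Fix $k$ and $w_l,\dots,w_{k-1}$, and set $w_j=0$ for $j>k$. By \eqref{id2}, $\ip{\Upsilon_kw_k}{w_k}+2\ip{\delta_k}{w_k}$ is bounded below in $w_k$. Hence $\Upsilon_k\ge0$. Since $\Upsilon_k\delta_k=0$, the choice $w_k=-t\delta_k$ with $t\to\infty$ gives $\delta_k=0$. This proves (iv).
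\end{proof}

\begin{definition}
The solution of the GRE is \emph{regular} if every $\Theta_k$ is bounded and
\begin{equation}\label{reg}
\Upsilon_k(e)\ge0,\qquad \Ran(H_k(e))\subset\Ran(\Upsilon_k(e))
\end{equation}
for all $k<N$ and $e\in\M_k$. It is \emph{strongly regular} if $\Upsilon_k(e)\ge cI$ for all these $k$ and $e$, with one constant $c>0$.
\end{definition}

The range inclusion in \eqref{reg} is the same as $Z_k(e)H_k(e)=0$.

\begin{theorem}\label{glob}
For arbitrary square-integrable inhomogeneous terms, the following are equivalent.

{\rm(i)} Problem (CMF-LQ) is open-loop solvable.

{\rm(ii)} Problem (CMF-LQ) is closed-loop solvable.

{\rm(iii)} The solution of the GRE is regular, and for each $k$ there is $\varphi_k\in L_k^m$ with $\Upsilon_k\varphi_k=-\zeta_k$.

\noindent In this case $(\Theta_k,\varphi_k)_k$ is an optimal strategy, and
\begin{equation}\label{val2}
V(l,\xi)=\Phi_l(\xi)+\sum_{k=l}^{N-1}\big[\Phi_{k+1}(b_k)+\ip{\zeta_k}{\varphi_k}\big].
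\end{equation}
\end{theorem}

\begin{proof}
Suppose that the conditions of (iii) hold at the times $l,\dots,N-1$. By \eqref{id}, $J(l,\xi;u)$ equals the right side of \eqref{val2} plus $\sum_k\ip{\Upsilon_k(v_k-\varphi_k)}{v_k-\varphi_k}$. This proves \eqref{val2} and (iii)$\Rightarrow$(ii). The implication (ii)$\Rightarrow$(i) is immediate.

Assume (i), and suppose that the conditions of (iii) hold at all times after $k$. Then $P_{k+1},\Upsilon_k,H_k$ are bounded, $\zeta_k$ is defined, and \eqref{step} holds for all $x_k$ and $u_k$. By the first paragraph, the minimal cost from time $k+1$ on is $\Phi_{k+1}(x_{k+1})$ plus a constant. So the first entry of an optimal control at $(k,\xi)$ minimizes
\[
u_k\mapsto\ip{\Upsilon_ku_k}{u_k}+2\ip{H_k\xi+\zeta_k}{u_k}\quad\text{on }L_k^m .
\]
Therefore $\Upsilon_k\ge0$, and $H_k\xi+\zeta_k\in\Upsilon_k(L_k^m)$ for all $\xi$. Taking $\xi=0$ gives $\varphi_k$. It follows that $H_k(L_k^n)\subset\Upsilon_k(L_k^m)$.

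By Douglas' lemma \cite{D}, this range inclusion of bounded operators implies $H_k=\Upsilon_kK$ for a bounded operator $K$. Let $X\subset\D_k$ be a block with mode $e$ and orthogonal projection $p_X$. The self-adjoint operator $\Upsilon_k$ preserves $X^m$, so it commutes with $p_X$. Hence $H_k(e)=\Upsilon_k(e)\,p_XK|_{X^n}$. This gives the range inclusion in \eqref{reg} and $\|\Theta_k(e)\|\le\|K\|$. Backward induction proves (iii).
\end{proof}

\begin{theorem}\label{unif}
The cost is uniformly convex if and only if the solution of the GRE is strongly regular.
\end{theorem}

\begin{proof}
If $\lambda>0$, Lemma \ref{hess} gives $\Upsilon_k(e)\ge\lambda I$. Conversely, let $\Upsilon_k(e)\ge cI$ throughout. Then $Z_k=0$, and $\Upsilon_k^\dagger$ and $\Theta_k$ are bounded. By \eqref{id}, $J^0(0,0;u)\ge c\|v\|^2$. The linear map $v\mapsto u$ is bounded, so $\lambda>0$.
\end{proof}

Finiteness requires a bound on $P_k$ instead of a bound on the gain.

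\begin{theorem}\label{fin}
Problem (CMF-LQ)$^0$ is finite if and only if every $P_k$ is bounded and \eqref{reg} holds for all $k<N$ and $e\in\M_k$.
\end{theorem}

\begin{proof}
Under these conditions, \eqref{id} gives $J^0(l,\xi;u)\ge-\|P_l\|\,\|\xi\|^2$ for elementary $\xi$ and $u$. By continuity this holds for all $\xi$ and $u$.

Conversely, let the problem be finite. Theorem \ref{fixed} at the pairs $(k,\xi)$ with $\xi\in\D_k^n$ gives \eqref{reg} and $V^0(k,\xi)=\ip{P_k\xi}\xi$. Choose $C$ with $J^0(k,\xi;0)\le C\|\xi\|^2$. Then $(C\|\xi\|^2-\ip{P_k\xi}\xi)^{1/2}$ is a seminorm on $\D_k^n$. The sets $\{\xi:V^0(k,\xi)\ge-j\}$, $j=1,2,\dots$, are closed and cover $L_k^n$. By Baire's theorem, one of them contains a ball, which we may centre in $\D_k^n$. The seminorm is bounded on the elementary points of this ball. Hence it is continuous, and $P_k$ is bounded.
\end{proof}

\begin{corollary}\label{comm}
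Suppose that $\E_k^1,\dots,\E_k^r$ commute for each $k$. For arbitrary square-integrable data, \eqref{fb} is a closed-loop strategy, and it is optimal at every initial pair at which the problem is finite. The conditions on modes need only be checked at the scalar modes $e\in\{0,1\}^r$ that occur in $\M_k$.
\end{corollary}

\begin{proof}
Every block has an orthonormal basis of joint eigenvectors, so its mode is a sum of scalar modes. In particular every mode function is bounded. Apply Theorem \ref{fixed}.
\end{proof}

\begin{remark}
In the usual mean-field model, $\hat\pi_k\otimes1=1\oplus0$ and $\hat\pi_k\otimes0=0\oplus0$. So $(P_k(0),P_k(1))$ is the pair $(P_k,\Pi_k)$ of \cite{SL}, and $\Theta_kx_k=\Theta_k(0)(x_k-\E x_k)+\Theta_k(1)\E x_k$. Theorems \ref{glob} and \ref{unif} then give the criteria of \cite[Theorems 4.4 and 4.5]{SL}. The LRE \eqref{lre} reduces to the one in \cite{SL} for deterministic inhomogeneous terms; random ones require the conditional expectations in \eqref{lre}.

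Corollary \ref{comm} excludes the gaps between the two solvabilities reported in \cite[Example 7.2]{SL} and \cite[Example 1]{SWL}. In the first example, the displayed ranges do satisfy the inclusions. In the second, $\Upsilon_1=0$ and $H_1=1$, and the value is $-\infty$.
\end{remark}

\section{Gaussian observations and the threshold for solvability}

From now on (G) holds; the case $r=0$ is allowed. We use the following standard facts \cite[Chapters 2--4]{J}. Let $Y$ be standard Gaussian in a Euclidean space $\mathsf H$. The variables $\varepsilon_h=\exp(h'Y-|h|^2/2)$ span a dense subspace of $L^2(\sigma(Y))$, and $\ip{\varepsilon_h}{\varepsilon_{\tilde h}}=\exp(h'\tilde h)$. This $L^2$ space is the orthogonal sum of the Wiener chaoses, and the chaos of degree $a$ is isometric to the $a$th symmetric tensor power of $\mathsf H$. Each contraction $\gamma$ of $\mathsf H$ defines a contraction $\Gamma(\gamma)$ by $\Gamma(\gamma)\varepsilon_h=\varepsilon_{\gamma h}$. It acts as $\gamma^{\otimes a}$ on the chaos of degree $a$, and $\Gamma(\gamma_1\gamma_2)=\Gamma(\gamma_1)\Gamma(\gamma_2)$. For an orthogonal projection $p$, one has $\Gamma(p)=\E[\,\cdot\,|pY]$. In particular $\E_k^i=\Gamma(I\otimes\pi^i)$ with $\mathsf H=(\R^d)^{k+1}$.

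For $\Lambda\subset[r]$ put
\[
W_\Lambda=\bigcap_{i\in\Lambda}\Ran(\pi^i),\qquad W_\emptyset=\R^d,\qquad \overline\Lambda=\{i:W_\Lambda\subset\Ran(\pi^i)\}.
\]
We call $\Lambda$ \emph{closed} if $\overline\Lambda=\Lambda$, and \emph{proper} if $\Lambda\ne[r]$. The set $\overline\Lambda$ is the smallest closed set containing $\Lambda$. For a matrix polynomial $F$, let $F_\Lambda$ be obtained by replacing $\E^i$ with $0$ for $i\notin\Lambda$. Doing this in every coefficient gives the \emph{truncated problem}. It again satisfies (G), with only the observers in $\Lambda$. Let $\lambda_\Lambda$ be its number $\lambda$.

\begin{definition}
The \emph{threshold} is $\lambda_\infty=\min\{\lambda_\Lambda:\Lambda\text{ closed and proper}\}$, with $\min\emptyset=+\infty$.
\end{definition}

Let $W=W_{[r]}$. Let $\mathcal C_{k,a}$ be the chaos of degree $a$ in the projections of $\omega_{-1},\dots,\omega_{k-1}$ on $W^\perp$. It is a block, and we denote its mode by $e_{k,a}$. The projections of the noise on $W$ are independent of these variables and are known to all observers. Hence $L_k$ is an orthogonal sum of copies of the blocks $\mathcal C_{k,a}$, and every block of $\D_k$ lies in a finite sum of them. Conditions on $\M_k$ therefore need only be checked at $e_{k,0},e_{k,1},\dots$. The next lemma controls the tail of this sequence.

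\begin{lemma}\label{hvz}
Let $F$ be a symmetric matrix polynomial acting at time $k$.

{\rm(i)} $\inf\spec F\le\inf\spec F_\Lambda$ for every closed $\Lambda$.

{\rm(ii)} Suppose that $F_\Lambda\ge cI$ for all closed proper $\Lambda$, where $c>0$. Then there are $a_0$ and $c_1>0$ such that $F(e_{k,a})\ge c_1I$ for all $a\ge a_0$. If $F$, $c$ and the $\pi^i$ are rational, then $a_0$ and a rational $c_1$ can be computed.
\end{lemma}

\begin{proof}
We use twice that a product of orthogonal projections preserves the norm of a vector only if every factor fixes that vector.

(i) For $i\notin\Lambda$, the space $W_\Lambda\cap\Ran(\pi^i)$ is a proper subspace of $W_\Lambda$. So some $v\in W_\Lambda$ is fixed by no $\pi^i$ with $i\notin\Lambda$. Identify $v$ with $(v,0,\dots,0)\in\mathsf H$, and put $\hat\varepsilon_h=\varepsilon_h/\|\varepsilon_h\|$. For a word $w$, let $\pi^w$ be the corresponding product of projections and $\gamma=I\otimes\pi^w$. Then
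\[
\ip{\hat\varepsilon_{h+tv}}{\E^w\hat\varepsilon_{\tilde h+tv}}
=\exp\Big((h+tv)'\gamma(\tilde h+tv)-\tfrac12|h+tv|^2-\tfrac12|\tilde h+tv|^2\Big).
\]
If all letters of $w$ lie in $\Lambda$, then $\gamma v=\gamma'v=v$, and the expression does not depend on $t$. Otherwise the coefficient of $t^2$ in the exponent is $v'\gamma v-|v|^2<0$, and the expression tends to $0$ as $t\to\infty$.

Take a finite sum $z=\sum_jy_j\hat\varepsilon_{h_j}$ with constant vectors $y_j$, and put $z_t=\sum_jy_j\hat\varepsilon_{h_j+tv}$. We have shown that $\|z_t\|=\|z\|$ and $\ip{Fz_t}{z_t}\to\ip{F_\Lambda z}z$. Such $z$ are dense, so (i) follows.

(ii) Choose $C>c$ with $C\ge\sum_w\|F_w\|$. For an integer $s\ge1$, expand
\[
K=(I-F/C)^s=\sum_wK_w\E^w .
\]
For closed proper $\Lambda$ we have $K_\Lambda=(I-F_\Lambda/C)^s$, so $\|K_\Lambda\|\le(1-c/C)^s$. Let $K^\Lambda$ be the sum of those terms of $K$ whose set of letters has closure $\Lambda$. Then $K_\Lambda=\sum_{\Lambda_1\subset\Lambda}K^{\Lambda_1}$, where sums run over closed sets. Define integers recursively by $\mu_\Lambda=1+\sum_{\Lambda_1\subsetneq\Lambda}\mu_{\Lambda_1}$. By induction, $\|K^\Lambda\|\le\mu_\Lambda(1-c/C)^s$ for closed proper $\Lambda$. The $\mu_\Lambda$ do not depend on $s$, so we can fix $s$ with
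\[
\|K-K^{[r]}\|\le\sum_{\Lambda\ne[r]}\mu_\Lambda\,(1-c/C)^s\le\tfrac14 .
\]

If $w$ occurs in $K^{[r]}$, the ranges of its projections intersect exactly in $W$. Hence $\theta_w:=\|\pi^w|_{W^\perp}\|<1$, and $\E^w$ has norm at most $\theta_w^a$ on $\mathcal C_{k,a}$. Choose $a_0\ge1$ with $\sum_w\|K_w\|\theta_w^{a_0}\le\frac14$, the sum being over these words. Then $\|K(e_{k,a})\|\le\frac12$ for $a\ge a_0$.

An eigenvalue $t$ of $F(e_{k,a})$ satisfies $t\le C$. Bernoulli's inequality gives $1-st/C\le(1-t/C)^s\le\frac12$. Thus $c_1=C/(2s)$ works. For rational data, the norms may be replaced by computable rational upper bounds. Those for $\theta_w$ can be chosen below $1$, because $\theta_w^2$ is the largest eigenvalue of a rational symmetric matrix.
\end{proof}

\begin{theorem}\label{thr}
Assume {\rm(G)}.

{\rm(i)} $\lambda\le\lambda_\infty$. If $\lambda_\infty<0$, then $V(0,\xi)=-\infty$ for every $\xi$.

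{\rm(ii)} If $\lambda_\infty>0$, there are $a_0$ and $c>0$ such that
\begin{equation}\label{tail}
\Upsilon_k(e_{k,a})\ge cI\qquad\text{for all }k<N,\ a\ge a_0 .
\end{equation}
The four statements of Theorem \ref{fixed} are then equivalent for all square-integrable data and every initial pair. For each $l$, finiteness, open-loop solvability and closed-loop solvability at $l$ are equivalent.

{\rm(iii)} If $\lambda_\infty>0$, the problem is closed-loop solvable if and only if $Z_k\zeta_k=0$ for all $k$ and \eqref{reg} holds at the finitely many modes $e_{k,a}$ with $a<a_0$.

{\rm(iv)} The cost is uniformly convex if and only if $\lambda_\infty>0$ and $\Upsilon_k(e_{k,a})$ is positive definite for all $k<N$ and $a<a_0$.
\end{theorem}

\begin{proof}
By Lemma \ref{hess}, applied also to the truncated problems,
\begin{equation}\label{lam}
\lambda=\min_k\inf\spec M_k,\qquad \lambda_\Lambda=\min_k\inf\spec\,(M_k)_\Lambda .
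\end{equation}
Lemma \ref{hvz}(i) gives $\lambda\le\lambda_\infty$. If $J^0(0,0;u)<0$, then $J(0,\xi;tu)\to-\infty$ as $t\to\infty$. This proves (i).

Let $\lambda_\infty>0$. By \eqref{lam}, Lemma \ref{hvz}(ii) applies to each $M_k$. Lemma \ref{hess}(ii) turns its conclusion into \eqref{tail}. So $\|\Upsilon_k(e_{k,a})^\dagger\|\le1/c$ for all but finitely many $a$, and $\Upsilon_k^\dagger$ is bounded. Thus Theorem \ref{fixed}(b) applies, and \eqref{fb} is a closed-loop strategy. This proves (ii).

The gains $\Theta_k$ are now bounded, and $\Upsilon_k(L_k^m)=\ker Z_k$. So (iii) follows from Theorem \ref{glob} and \eqref{tail}. Part (iv) follows from (i), \eqref{tail} and Theorem \ref{unif}.
\end{proof}

\begin{remark}
Suppose that $r\ge2$ and that the spaces $\Ran(\pi^i)$ are nonzero and meet pairwise only in $0$. The signals may be correlated, but no two observers share one. The closed proper sets are then $\emptyset$ and the singletons. The GRE of a truncated problem is \eqref{gre} at modes whose deleted projections are zero. By Theorem \ref{unif}, $\lambda_\infty>0$ if and only if $\Upsilon_k(e)>0$ for all $k$ at the $r+1$ scalar modes with at most one entry equal to $1$. This is a test on $r+1$ coupled Riccati equations of size $n\times n$.
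\end{remark}

\section{Decidability of the solvabilities}

A problem is \emph{rational} if the $\pi^i$ and all matrices in its coefficients have rational entries.

\begin{theorem}\label{dec}
Consider rational problems satisfying {\rm(G)}.

{\rm(i)} There is an algorithm that decides whether $\lambda>0$ and, if so, returns a positive rational lower bound for $\lambda$.

{\rm(ii)} There is an algorithm that, given a problem with $\lambda_\infty\ne0$, decides whether Problem (CMF-LQ)$^0$ is finite, open-loop solvable or closed-loop solvable.
\end{theorem}

\begin{proof}
The block $\mathcal C_{k,a}$ is isometric to a rational subspace of $(\R^{d(k+1)})^{\otimes a}$. So it has a computable basis in which the mode and the Gram matrix are rational. Adjoints and Moore--Penrose inverses are rational in such a basis. Hence $M_k$, $\Upsilon_k$ and $H_k$ can be evaluated exactly at $e_{k,a}$. The signs of the eigenvalues of $M_k(e_{k,a})$ and $\Upsilon_k(e_{k,a})$, and rational bounds for them, can be found by Sturm's theorem.

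(i) We use recursion on $r$. Run the algorithm on the truncated problems with $\Lambda$ closed and proper; for $r=0$ there are none. If one of them is not uniformly convex, then $\lambda\le\lambda_\infty\le0$. Otherwise we have a rational $c$ with $0<c\le\lambda_\infty$. By \eqref{lam} and Lemma \ref{hvz}(ii), we can compute $a_0$ and $c_1>0$ with $M_k(e_{k,a})\ge c_1I$ for all $k$ and all $a\ge a_0$. Then $\lambda>0$ if and only if the finitely many remaining matrices $M_k(e_{k,a})$ are positive definite. In that case their eigenvalues and $c_1$ give a lower bound.

(ii) Part (i) decides whether $\lambda_\infty>0$. If not, then $\lambda_\infty<0$ and all three properties fail. If so, they are equivalent by Theorem \ref{thr}. They hold exactly when \eqref{reg} holds at the modes $e_{k,a}$ with $a<a_0$, for the $a_0$ just computed.
\end{proof}

The restriction $\lambda_\infty\ne0$ cannot be removed.

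\begin{theorem}\label{undec}
There are fixed $d$, $r$ and rational orthogonal projections $\pi^1,\dots,\pi^r$ on $\R^d$ with the following property. Under {\rm(G)}, let $N=n=m=1$ and
\begin{equation}\label{one}
x_1=\E_0^1u_0,\qquad J(0,\xi;u)=\sum_{i=1}^rc_i\,\E\big|\E_1^ix_1\big|^2,\qquad c\in\mathbb Q^r .
\end{equation}
No algorithm decides from $c$ whether this problem is finite, even among those $c$ with $\lambda_\infty=0$. The same holds for open-loop and for closed-loop solvability.
\end{theorem}

\begin{proof}
By (H1), $J=\ip{\mathcal Hu_0}{u_0}$ with $\mathcal H=\sum_ic_i\E_0^1\E_0^i\E_0^1$. If $\mathcal H\ge0$, the zero strategy is optimal. Otherwise the value is $-\infty$. So each of the three properties is equivalent to $\mathcal H\ge0$.

We use Matiyasevich's theorem \cite{Ma} in the following form. There are positive integers $s$ and $\nu$ such that no algorithm decides whether a given $p\in\mathbb Z[a_1,\dots,a_s]$ of degree at most $\nu/2$ has a zero in $\mathbb Z_{\ge0}^s$. (Specialize the parameter in a Diophantine representation of a recursively enumerable set that is not recursive.) From $p$ we shall compute $c$ such that $\lambda_\infty=0$, and such that $\mathcal H\ge0$ if and only if $p$ has no zero.

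\emph{Step 1: the observers.} Regard $\R^{2s}$ as a sum of $s$ planes. Let $\mathcal T=\{\frac12,\frac13,\dots,\frac1{\nu+2}\}$, and for $t\in\mathcal T^s$ put
\[
\gamma_t=\bigoplus_{j=1}^s\frac14\begin{pmatrix}1&t_j\\t_j&1\end{pmatrix}.
\]
Let $\vartheta_j$ be the diagonal matrix with entry $\frac12$ at the second coordinate of the $j$th plane and entry $1$ elsewhere. There is one observer for each matrix $\gamma$ among $I$, the $\gamma_t$, the $\vartheta_j$ and the $\vartheta_j^2$. Observer $1$ corresponds to $I$.

Each such $\gamma$ is rational and satisfies $0<\gamma\le I$. By rational diagonalization of quadratic forms and the four-square theorem, $\gamma^{-1}-I=T'T$ for a rational $8s\times2s$ matrix $T$. Put $d=10s$ and
\[
\pi_\gamma=\begin{pmatrix}I\\T\end{pmatrix}\gamma\begin{pmatrix}I&T'\end{pmatrix}.
\]
This is the orthogonal projection on the graph of $T$, and its upper left corner is $\gamma$. Let $Y$ consist of the first $2s$ coordinates of $\omega_{-1}$. Then $\E_0^1$ is the projection on $L^2(\sigma(Y))$. If observer $i$ corresponds to $\gamma$, then $\E_0^1\E_0^i\E_0^1$ equals $\Gamma(\gamma)$ on this space and vanishes on its orthogonal complement. We can therefore realize as $\mathcal H$ any rational combination of these operators $\Gamma(\gamma)$.

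\emph{Step 2: a polynomial on the diagonal.} Let $\h_{a,b}$, with $a,b\in\mathbb Z_{\ge0}^s$, be the orthonormal Hermite basis of $L^2(\sigma(Y))$. Here $a_j$ and $b_j$ are the degrees in the two coordinates of the $j$th plane. Put $X_\tau=\operatorname{span}\{\h_{a,b}:a+b=\tau\}$ and $|\tau|=\sum_j\tau_j$. The matrix $\gamma_t$ preserves each plane and has norm at most $\frac12$. So $\Gamma(\gamma_t)$ preserves $X_\tau$ and has norm at most $2^{-|\tau|}$ there.

In a single plane, $\varepsilon_{(x,y)}=\sum_{a,b}x^ay^b\,\h_{a,b}/\sqrt{a!\,b!}$ and
\[
\ip{\Gamma(\gamma_t)\varepsilon_{(x,y)}}{\varepsilon_{(\tilde x,\tilde y)}}=\exp\big(\tfrac14(x\tilde x+y\tilde y+tx\tilde y+ty\tilde x)\big).
\]
Comparing the coefficients of $(x\tilde x)^a(y\tilde y)^b$ gives
\[
\ip{\Gamma(\gamma_t)\h_{a,b}}{\h_{a,b}}=4^{-(a+b)}\sum_{i}\binom ai\binom bi t^{2i}.
\]
For $s$ planes these factors multiply. Put $b^*=(\nu,\dots,\nu)$ and $f_t(a)=\sum_{i=0}^\nu\binom\nu i\binom ai t^{2i}$. By Vandermonde's determinant, the $f_t$ with $t\in\mathcal T$ form a basis of the rational polynomials of degree at most $\nu$. So we can compute rationals $\kappa_t$ with
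\[
\sum_{t\in\mathcal T^s}\kappa_t\prod_{j=1}^sf_{t_j}(a_j)=2p(a)^2-1 .
\]
Let $\Xi=\sum_t\kappa_t\Gamma(\gamma_t)$ and $C=\sum_t|\kappa_t|$. Then
\begin{equation}\label{Xi}
\ip{\Xi\h_{a,b^*}}{\h_{a,b^*}}=4^{-|a+b^*|}\big(2p(a)^2-1\big),\qquad \|\Xi|_{X_\tau}\|\le C\,2^{-|\tau|}.
\end{equation}

\emph{Step 3: a penalty.} We have $\Gamma(\vartheta_j)\h_{a,b}=2^{-b_j}\h_{a,b}$. So the operator
\[
\Psi=4^{\nu+1}\sum_{j=1}^s\big(\Gamma(\vartheta_j^2)-2^{1-\nu}\Gamma(\vartheta_j)+4^{-\nu}\Gamma(I)\big)
\]
is diagonal, with entries $4^{\nu+1}\sum_j(2^{-b_j}-2^{-\nu})^2$. These vanish for $b=b^*$ and are at least $1$ otherwise. Choose $c$ so that $\mathcal H=\Xi+(C+C^2)\Psi$ on $L^2(\sigma(Y))$, with the coefficients just displayed.

If $p(a)=0$, then $\ip{\mathcal H\h_{a,b^*}}{\h_{a,b^*}}<0$ by \eqref{Xi}. Suppose that $p$ has no zero, so that $2p(a)^2-1\ge1$ for all $a$. Each $X_\tau$ contains at most one basis vector $\h$ with $b=b^*$. Write $z\in X_\tau$ as $y\h+z_1$ with $y\in\R$ and $z_1\perp\h$; take $y=0$ if there is no such vector. By \eqref{Xi},
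\begin{align*}
\ip{\mathcal Hz}z&\ge4^{-|\tau|}y^2-2C\,2^{-|\tau|}|y|\,\|z_1\|-C\|z_1\|^2+(C+C^2)\|z_1\|^2\\
&=\big(2^{-|\tau|}|y|-C\|z_1\|\big)^2\ge0 .
\end{align*}
The spaces $X_\tau$ are invariant and orthogonal, and their span is dense in $L^2(\sigma(Y))$. Hence $\mathcal H\ge0$.

\emph{Step 4: the threshold.} Let $\Lambda$ be closed and proper. If $1\notin\Lambda$, the truncated cost vanishes, so $\lambda_\Lambda=0$. This case occurs, because $\emptyset$ is closed. Now let $1\in\Lambda$. We have $W_\Lambda\ne0$, since otherwise $\overline\Lambda=[r]$. Also
\[
\Ran(\pi^1)\cap\Ran(\pi_\gamma)=\ker(I-\gamma)\times\{0\}.
\]
This space is zero for $\gamma=\gamma_t$, and it is the same for $\vartheta_j$ and $\vartheta_j^2$. So $\Lambda$ contains no observer $\gamma_t$, and it contains both or neither of $\vartheta_j$ and $\vartheta_j^2$. Truncation thus deletes $\Xi$, and each summand of $\Psi$ is either kept or replaced by $4^{-\nu}\Gamma(I)$. Hence $\lambda_\Lambda\ge0$. It follows that $\lambda_\infty=0$.
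\end{proof}

\section{Examples}

We take (G) with $d=r=2$ and $n=m=1$. The two observers receive scalar signals with correlation $\varrho\in(0,1)$. That is, $\pi^1$ and $\pi^2$ project on $(1,0)'$ and $(\varrho,\sqrt{1-\varrho^2})'$. Put $T=\E^1\E^2\E^1$, and let $\h_a$ be the normalized Hermite polynomial of degree $a$ in $\omega_{-1}^1$. Since $\pi^1\pi^2\pi^1=\varrho^2\pi^1$, we have $T\h_a=\varrho^{2a}\h_a$, and $T$ vanishes on the orthogonal complement of these vectors in $L_0$. Every proper truncation replaces $T$ by $0$.

The first example is singular but lies above the threshold.

\begin{example}
Fix an integer $a_*\ge0$. Let $N=1$ and
\[
J(0,\xi;u)=\|(I-\varrho^{-2a_*}T)u_0\|^2+2\ip\xi{u_0}.
\]
Then $\lambda=0$ and $\lambda_\infty=1$. We have $\Upsilon_0=(I-\varrho^{-2a_*}T)^2$ and $H_0=I$, and $Z_0$ is the projection on $\h_{a_*}$. By Theorem \ref{thr}, the problem is finite at $(0,\xi)$ exactly when $\ip\xi{\h_{a_*}}=0$. In that case the bounded feedback $u_0=-\Upsilon_0^\dagger\xi$ is optimal. Condition \eqref{reg} fails in degree $a_*$ and in no other degree. So $a_0$ cannot be bounded in terms of the dimensions and the projections alone.
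\end{example}

The second example shows that Theorem \ref{thr}(ii) fails at the threshold.

\begin{example}\label{ex2}
Both of the following problems have $\lambda_\infty=0$.

(a) Let $N=1$, $x_1=\xi+Tu_0$ and $J=\|x_1\|^2$. The problem is finite. For $\xi=\sum_a\varrho^a\h_a$ the value is $0$, because $\xi$ lies in the closure of $\Ran(T)$. A minimizer would satisfy $\ip{u_0}{\h_a}=-\varrho^{-a}$ for all $a$, which is impossible in $L_0$. So the problem is not open-loop solvable at $0$.

(b) Let $N=2$, $x_1=Tx_0$, $x_2=x_1+Tu_1$ and $J=\|x_2\|^2$. The control $u_1=-\xi$ has cost $0$, so the problem is open-loop solvable at $0$. An optimal strategy would satisfy $T\xi+T(K_1T\xi+\varphi_1)=0$ for all $\xi\in L_0$. This forces $T\varphi_1=0$ and $\ip{K_1\h_a}{\h_a}=-\varrho^{-2a}$, so $K_1$ cannot be bounded. The problem is not closed-loop solvable at $0$.
\end{example}

\section{Perspectives and open problems}

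Under (H1) and (H2), the Riccati criteria extend to non-commuting conditional mean fields. Under (G), they reduce to a finite test away from the threshold, and no such test exists at the threshold. Three questions remain.

(1) Theorem \ref{undec} uses many observers. What is the least number for which solvability is undecidable?

(2) Lemma \ref{hvz} relies on the Gaussian chaos. Is there a similar threshold for non-Gaussian noise or for nonlinear observations?

(3) Our observers watch the noise, and the horizon is finite. Observations of the controlled state and infinite horizons are not covered.

\end{document}
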